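# Optimal forests need not settle into cycles: chaos in the Mitra–Wan model with S-shaped growth

Claude

*Autonomous unpublished manuscript*

Keywords: *Optimization, resource management, forestry, supporting prices, chaos.*

We study the discounted Mitra–Wan model of a forest with many age classes. It has been conjectured that optimal harvests always approach a periodic Faustmann cycle. We disprove this for general increasing growth curves. For every discount factor close enough to one, we construct an S-shaped, log-concave growth curve with a unique Faustmann age, and a smooth strictly concave utility, under which optimal harvests reproduce any prescribed sequence of coin tosses. The phenomenon survives small perturbations of the data. The case of concave growth curves is not settled.

## 1. Introduction

Consider the infinite horizon problem

$$(P)\qquad \text{maximize } \sum_{t=0}^{\infty}\delta^tU(c_t),\qquad c_t=\sum_{a=1}^Nf_a\,(x_t^a-x_{t+1}^{a+1}),$$

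over sequences $(x_t)$ in the unit simplex of $R^N$ with $x_0$ given and $x_{t+1}^{a+1}\le x_t^a$. We put $x_t^{N+1}=0$.

Here $x_t^a$ is the area carrying trees of age $a$, and $f_a$ is their timber volume per unit area. Cleared land is replanted at once, and $c_t$ is the harvest. The utility $U$ is increasing and strictly concave, and $0<\delta<1$.

This is the forest of Mitra and Wan (1985). It is a convex problem of the Bolza type studied by Flåm (1983), and it has neither free disposal nor inaction (Khan and Piazza 2009). Flåm showed that equilibrium prices make a short-sighted manager follow the optimal trajectory of such a problem. We ask where the trajectory goes.

An age $m$ maximizing $\delta^af_a/(1-\delta^a)$ is a *Faustmann age*. A *Faustmann cycle* is a program in which every tree is cut at age $m$, so that the harvest has period $m$. Optimal programs need not converge to a steady state, since there is a continuum of optimal Faustmann cycles.

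The case of two age classes and numerical experiments have suggested that, when $m$ is unique, every optimal program approaches such a cycle. See Salo and Tahvonen (2002, 2003) and Cominetti and Piazza (2009). We show that, for suitable S-shaped growth curves and $\delta$ near one, the optimal harvest need not approach any periodic sequence.

Section 2 states the theorem and specifies the growth curve. Section 3 expresses optimality in terms of prices. We construct the prices in § 4 and the supported programs in § 5. Section 6 interprets the construction, and § 7 compares it with earlier work.

## 2. A forestry model

**Theorem 1**

There is $\delta_0<1$ such that the following holds for every $\delta\in(\delta_0,1)$. There exist integers $K$, $m=5K$, $N=3m$, volumes $0<f_1<\dots<f_N$, a $C^\infty$ utility with $U'>0>U''$, and numbers $c^*,\Delta>0$, with these properties.

(a) The curve $f$ is strictly log-concave, and its increments first increase and then decrease. Its unique Faustmann age is $m$.

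(b) For every sequence $\sigma_0,\sigma_1,\ldots$ in $\{-1,1\}$ there is an initial forest from which every optimal program satisfies

$$\sigma_n(c_{3Kn}-c^*)\ge\Delta,\qquad c_{3Kn}-c_{3Kn+m}\ge\Delta\qquad\text{for all } n\ge0. \tag{1}$$

If $\sigma$ is periodic, the forest can be chosen to have a periodic optimal program.

(c) Statement (b) remains true after sufficiently small changes of $\delta$, $f$ and $U$. Here $U$ stays continuously differentiable and strictly concave, and its change is measured by the uniform norm of the change in $U'$.

**Remark 1**

By the second inequality in (1), none of these programs is asymptotic to a Faustmann cycle. By the first, the harvest is not asymptotically periodic unless $\sigma$ is eventually periodic. The first inequality also shows that the shift on optimal harvest sequences has topological entropy at least $(\log 2)/(3K)$.

We now specify the data. An absolute constant $\Lambda$ will be fixed in Lemma 4. Next we take $\eta>0$ small. Throughout, $O(\cdot)$ denotes a bound with an absolute constant.

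For $\delta$ near one, choose $K=2k+1$, not divisible by 3, with

$$\eta^2/2\le\delta^K\le\eta^2 .$$

Since $K\to\infty$ as $\delta\to1$, we may assume that $K$ is as large as we please relative to $\eta$. Put $m=5K$, $E=\delta^m$, and

$$B_0=0,\qquad B_d=3(K+d),\qquad B_{-d}=-B_d\qquad(d=1,\dots,k).$$

Sums over $d$ always run from 1 to $k$. We write ages as $a=m+B$ and call $B$ the *displacement*. The displacements $\pm B_d$ and $m$ are *special*. Their ages are distinct and lie in $(K/2,2m]$.

For $1\le a\le 2m$ let

$$f_a=\delta^{-a}(1-\epsilon\alpha_B)-1, \tag{2}$$

where

$$\alpha_0=0,\qquad \alpha_{B_d}=6,\qquad \alpha_{-B_d}=4,\qquad \alpha_m=20,$$

and $\alpha_B=100$ otherwise. For $2m<a\le N$ let each increment of $f$ be half the preceding one, and let (2) define $\alpha_B$.

The sequence $\delta^{-a}-1$ is increasing, strictly convex and strictly log-concave. Hence, for small $\epsilon\in(0,\eta)$, the curve $f$ has the shape asserted in (a), and $\alpha_B\ge100$ for $a>2m$. Moreover

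$$\frac{\delta^af_a}{1-\delta^a}=1-\frac{\epsilon\alpha_B}{1-\delta^a},$$

so $m$ is the unique Faustmann age. This proves (a).

## 3. Characterization of optimality

It is convenient to define programs for all integer dates. The next lemma is the sufficiency of supporting prices, as in Weitzman (1973) and Flåm (1983, Theorem 1), written for the forest.

**Lemma 1**

Let $q_t$ and $W_t$ be bounded sequences such that

$$W_t\ge\delta^a(f_aq_{t+a}+W_{t+a})\qquad\text{for all } t \text{ and } a, \tag{3}$$

with equality for $a=m$. Suppose that a program has $q_t=U'(c_t)$, and that (3) is an equality whenever some land planted at $t$ is cut at age $a$. Then the program is optimal from $x_0$, and all optimal programs from $x_0$ have the same harvests.

*Proof*

Put

$$\pi_t^a=\max_{0\le j\le N-a}\delta^j(f_{a+j}q_{t+j}+W_{t+j}).$$

Then $\pi_t^a\ge f_aq_t+W_t$, $\ \pi_t^a\ge\delta\pi_{t+1}^{a+1}$ and $W_t=\delta\pi^1_{t+1}$. Thus every feasible program $x'$ satisfies

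$$q_tc'_t+\delta\pi_{t+1}\cdot x'_{t+1}\le\pi_t\cdot x'_t .$$

Equality holds along the given program, because each of its stands is cut at an age attaining the maximum. By concavity,

$$U(c'_t)+\delta\pi_{t+1}\cdot x'_{t+1}-\pi_t\cdot x'_t\le U(c_t)+\delta\pi_{t+1}\cdot x_{t+1}-\pi_t\cdot x_t,$$

and the inequality is strict if $c'_t\ne c_t$. Multiply by $\delta^t$ and sum. Q.E.D.

We generate the prices from one sequence $v$ by

$$p_s=\frac{v_s-Ev_{s+m}}{1-E},\qquad q_s=1+\epsilon p_s,\qquad W_{s-m}=1+\epsilon v_s .$$

Land planted at $s-m$ is *due* at $s$. If it is cut at $s+B$, we say that it *moves* from $s$ to $s+B$. By (2), the slack in (3) for this move is $\epsilon R_B(s)$, where

$$R_B(s)=\alpha_B+v_s-\lambda_Bv_{s+B}-\mu_Bv_{s+B+m},$$

$$\lambda_B=\frac{1-\delta^a-\epsilon\alpha_B}{1-E},\qquad \mu_B=E(\delta^B-\lambda_B).$$

We call the move *tight* if $R_B(s)=0$. Note that $R_0\equiv0$.

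For special $B$ we have $\delta^a\le\eta$. Hence

$$\lambda_B=1+O(\eta),\qquad \mu_B=O(\eta),\qquad\text{and}\quad \mu_B=-E(1+O(\eta))\ \text{ if } B>0. \tag{4}$$

Let $S$ denote the forward shift of sequences, and put $L_B=1-\lambda_BS^B-\mu_BS^{B+m}$. Since $\lambda_B+\mu_B=1-\epsilon\alpha_B$, we have $\epsilon R_B=L_B(1+\epsilon v)$. These operators commute, which gives

$$L_BR_{B'}=L_{B'}R_B. \tag{5}$$

Finally, the relative volume $\varphi_B=f_{m+B}/f_m$ equals $\delta^{-B}\lambda_B$. Write

$$\varphi_{B_d}=1/\beta_d,\qquad \varphi_{-B_d}=\gamma_d,\qquad \varphi_m=1/\kappa,\qquad X=\sum\beta_d,\qquad \Gamma=\sum1/\gamma_d .$$

Both $\beta_d$ and $\gamma_d$ equal $\delta^{B_d}(1+O(\eta))$. They are $O(\eta)$, as is $\kappa$, and they are bounded below in terms of $\eta$ alone. In particular $X\to\infty$ as $K\to\infty$.

## 4. The dual variables

Reduction modulo $K$ and modulo 3 shows that every integer is uniquely of the form

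$$(n,j,i):=3Kn+jm+B_i,\qquad j\in\{0,1,2\},\quad |i|\le k .$$

We call $n$ the *round* and $j$ the *phase*. The date is *early*, *central* or *late* according as $i<0$, $i=0$ or $i>0$.

Adding $m$ gives

$$(n,0,i)\to(n,1,i)\to(n,2,i)\to(n+5,0,i).$$

Adding $B_e$ preserves the phase and replaces $i$ by $i+e$ modulo $K$. For $1\le d,e\le k$ with $d+e>k$ we have

$$(n,j,-d)-B_e=(n-4,\,j,\,K-d-e). \tag{6}$$

Besides cutting when due, our programs use only the following *planned* moves.

* Phase 0: from $(n,0,0)$ to each $(n,0,d)$, to each $(n,0,-d)$, and to $(n,1,0)$.
* Phase 1: from $(n,1,0)$ to each $(n,1,d)$, and from each $(n,1,-d)$ to the late dates (6) of round $n-4$.
* Phase 2: from each $(n,2,d)$ and each $(n,2,-d)$ to $(n,2,0)$.

**Lemma 2**

Let $\xi$ and $\zeta$ be two-sided sequences bounded by $1/4$. There is a sequence $v$, depending continuously on $(\xi,\zeta)$ in the product topology, with the following properties.

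(i) Up to $O(\eta)$, both $v_s$ and $p_s$ are given in round $n$ by this table.

| | early | central | late |
|---|---|---|---|
| phase 0 | $-16-\xi_n$ | $-20-\xi_n$ | $-14-\xi_n$ |
| phase 1 | $2-\xi_{n-4}$ | $-\xi_n$ | $6-\xi_n$ |
| phase 2 | $5-\zeta_n$ | $11-\zeta_n$ | $7-\zeta_n$ |

(ii) $R_B(s)\ge0$ for all $B$ and $s$.

(iii) At least one planned move from each early date of phase 1 is tight. All planned moves from other dates are tight.

*Proof*

For special $B$ write

$$R_B(s)=\alpha_B+v_s-v_{s+B}+\rho_B(s).$$

By (4), $\rho_B$ is a linear function of $v$ with operator norm $O(\eta)$ for the supremum norm.

Regard the $\rho_B$ as given, and set $v_{(n,0,0)}=-20-\xi_n$ and $v_{(n,2,0)}=11-\zeta_n$. Tightness of the planned moves then determines $v$ successively at all dates except the early dates of phase 1. At such a date $s=(n,1,-d)$, choose $v_s$ so that

$$\min_{e>k-d}R_{-B_e}(s)=0 .$$

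Each value so obtained involves at most three successive terms $\rho$. The construction is therefore a contraction of the ball $\|v\|_\infty\le30$ into itself. Its fixed point satisfies (i) and (iii). It is a uniform limit of iterates, each continuous in the product topology, so it is continuous too.

It remains to prove (ii). If $B\ne0$ is not special, then

$$R_B(s)=\alpha_B+v_s-\delta^af_ap_{s+B}-\delta^av_{s+B+m}>0,$$

since $\alpha_B\ge100$ and $\delta^af_a+\delta^a\le1$.

Let $B=\pm B_d$. Suppose first that the move involves a central date. For $B>0$ it leads from central to late or from early to central. For $B<0$ it leads from central to early or from late to central. The table shows that each such move is either planned or has slack at least 1.

Between two non-central dates, the table rises by at most $5/2$, except from early to late in phase 1. There it rises by at most $9/2<6$, which settles $B>0$. For $B<0$ these exceptional moves are those in (6), and their slack is non-negative by construction.

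Let $B=m$. The table rises by at most $37/2<20$, except from the central and late dates of phase 0. The move from the central date is tight.

For the late dates the table gives a tie, which we resolve by (5). Put $s=(n,0,0)$ and $B=B_d$. We have $R_m(s)=R_B(s)=R_B(s+m)=0$. Evaluating $L_BR_m=L_mR_B$ at $s$ yields

$$\lambda_BR_m(s+B)=-\mu_BR_m(s+B+m)+\mu_mR_B(s+2m).$$

The table gives $R_m(s+B+m)\ge18$ and $R_B(s+2m)=10+O(\eta)$. By (4), the right side is at least $E(8-O(\eta))>0$. Q.E.D.

## 5. The primal variables

Let $C$ be a continuous function on $[-30,30]$, and put $h_s=C(p_s)$. We seek a program with harvests $f_m(D+h_s)$, where $D$ is a large constant. The total area will be normalized afterwards.

Within round $n$ abbreviate $h^j_i=h_{(n,j,i)}$ and $h^-_i=h_{(n-5,2,i)}$. Assign the following areas to the planned moves.

| Move | Area |
|---|---|
| $(n,0,0)\to(n,0,d)$ | $I_d=\beta_d(h^0_d-h^-_d)$ |
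| $(n,0,0)\to(n,0,-d)$ | $Y_d=(h^0_{-d}-h^-_{-d})/\gamma_d$ |
| out of $(n,1,-d)$ | $G_d=h^-_{-d}+Y_d-h^1_{-d}$ |
| $(n,1,0)\to(n,1,d)$ | $J_d=\beta_d(h^1_d-h^-_d-I_d-V_d)$ |
| $(n,0,0)\to(n,1,0)$ | $\chi=\kappa(h^1_0-h^0_0+\sum J_d)$ |
| $(n,2,d)\to(n,2,0)$ | $F_d=h^-_d+I_d+J_d+H_d-h^2_d$ |
| $(n,2,-d)\to(n,2,0)$ | $Z_d=h^1_{-d}-h^2_{-d}$ |

The area $G_d$ is divided among the moves (6) according to a probability vector. We denote the family of all these vectors by $\theta$. The terms $H_d$ and $V_d$ are the area and the relative volume which $(n,1,d)$ receives in this way from round $n+4$.

Define

$$G(n)=\sum G_d,\qquad A_n=h^0_0+\chi+\sum(h^-_d+I_d+h^-_{-d}+Y_d),$$

$$\Phi_n=h^0_0-\sum J_d+\chi+\sum\gamma_dF_d+\sum Z_d/\beta_d-h^2_0,$$

$$\Psi_n=\sum_{i=0}^4A_{n+i}-\sum_{i=0}^3G(n+i).$$

For $B\ne0$, let $y(s,B)$ be the area moved from $s$ to $s+B$. The area cut when due is defined as

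$$y(s,0)=D+h_s-\sum_{B\ne0}\varphi_B\,y(s-B,B).$$

The harvest at $s$ is then $f_m(D+h_s)$.

**Lemma 3**

Suppose that $y\ge0$, and that $\Phi_n=0$ and $\Psi_n=\Psi^*$ for all $n$. Then $y$ is a feasible program on a total area $mD+\Psi^*$.

*Proof*

The area cut at $s$ is $D+z_s$, where

$$z_s=h_s+\sum_{B\ne0}(1-\varphi_B)\,y(s-B,B).$$

Feasibility requires that the area due at $s$ be the area cut at $s-m$. This says

$$h_s=z_{s-m}-\sum_{B\ne0}y(s,B)+\sum_{B\ne0}\varphi_B\,y(s-B,B). \tag{7}$$

In phases 0, 1 and 2, respectively, the definitions give these values of $z$:

* at late dates, $\ h^-_d+I_d$, $\ \ h^-_d+I_d+J_d+H_d$, $\ \ h^2_d$;
* at early dates, $\ h^-_{-d}+Y_d$, $\ \ h^1_{-d}$, $\ \ h^2_{-d}$.

At the central dates of phases 0 and 1, the values are $h^0_0$ and $h^0_0-\sum J_d+\chi$.

Thus the seven formulas for the areas are exactly (7) at the non-central dates and at $(n,1,0)$. At $(n,2,0)$, equation (7) says $\Phi_n=0$. It follows that

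$$z_{(n,2,0)}=h^0_0-\sum J_d+\chi+\sum(F_d+Z_d).$$

At $(n+5,0,0)$, equation (7) equates this number with the value of $h^0_0+\chi+\sum(I_d+Y_d)$ in round $n+5$. Add the round $n$ value of $\sum(h^2_d+h^2_{-d})$ to both sides. The equation becomes

$$A_n-G(n)+G(n+4)=A_{n+5},$$

which is $\Psi_{n+1}=\Psi_n$.

To find the total area, regard land as flowing from its planting date to its cutting date. Flow is conserved at every date. So the total area is the net flow out of any set of dates which differs from a left half-line by a finite set.

Take the phase 0 dates of rounds $n\le4$, together with the other dates of rounds $n\le-1$. Nothing enters this set. Each round $n=0,\dots,4$ contributes an outflow $KD+A_n$, except that the areas $G(0),\dots,G(3)$ stay inside. The total is $mD+\Psi_0$. Q.E.D.

The equations for $\Psi$ will be solved by inverting a polynomial in the shift. For a power series, let $\|\cdot\|_1$ denote the sum of the absolute values of its coefficients.

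**Lemma 4**

Let $\Sigma(z)=1+z+z^2+z^3+z^4$. There is $\Lambda\ge1$ such that $Q(z)=\Sigma(z)-z^4/(16\Lambda)$ satisfies

$$\|1/Q\|_1<\infty,\qquad \|\Sigma/Q\|_1\le\Lambda .$$

*Proof*

Put $Q_g=\Sigma-gz^4$, so that $(1-z)Q_g=1-gz^4-(1-g)z^5$. The roots of $Q_0$ are the primitive fifth roots of unity $\omega$, and they are simple. The root $z(g)$ starting at $\omega$ satisfies

$$z'(0)/\omega=(1-\omega^{-1})/5,$$

which has positive real part. Hence all roots have modulus at least $1+bg$ for small $g>0$, with $b>0$ fixed.

Partial fractions give $\|1/Q_g\|_1\le b'/g$ for a constant $b'$. Since $\Sigma/Q_g=1+gz^4/Q_g$, we obtain $\|\Sigma/Q_g\|_1\le1+b'$. Take $\Lambda\ge1+b'$ sufficiently large and $g=1/(16\Lambda)$. Q.E.D.

We now choose a reference function $C_0$. Put

$$J^*=\sum\beta_d(2-3\beta_d),\qquad h^*=\tfrac{17}{16}-(1-\kappa)J^*+\sum\gamma_d\beta_d(5-3\beta_d).$$

Then $h^*=-2X(1+O(\eta))+O(1)$, so $h^*<-4$ for large $K$. Let $C_0=0$ on $[-17,3]$. For $|u|\le0.3$ let

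$$\begin{aligned}
C_0(-20-u)&=1+u,\\
C_0(5-u)&=-(1-u)/(16\Gamma),\\
C_0(6-u)&=-1+\operatorname{sgn}(u)/(8X)\qquad\text{if } |u|\ge1/16,\\
C_0(7-u)&=-3+\Lambda u/k,\\
C_0(11-u)&=h^* .
\end{aligned}$$

Interpolate linearly in the gaps, and extend by constants at the two ends. For large $K$, the function $C_0$ is continuous and non-increasing.

Fix a two-sided sequence $\sigma$ in $\{-1,1\}$. Let $\mathcal K$ be the set of all $(\xi,\zeta,\theta)$ with

$$|\xi_n-\sigma_n/8|\le1/32,\qquad |\zeta_n|\le1/4\qquad\text{for all } n.$$

**Lemma 5**

There is a constant $\Psi^*$, independent of $\sigma$, with the following property. Let $C$ be sufficiently close to $C_0$ in the uniform norm. Then throughout $\mathcal K$ the planned areas are non-negative and bounded uniformly in $\sigma$, and

$$\Phi_n=\xi_n-\sigma_n/8-\zeta_n/16+O(\eta), \tag{8}$$

$$\Psi_n=\Psi^*+(\Sigma(S)\xi)_n+\Lambda\,(Q(S)\zeta)_{n-5}+O(\eta). \tag{9}$$

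*Proof*

First take $C=C_0$. Since $\sigma_n\xi_n\ge3/32$, Lemma 2(i) gives the exact values

$$h^0_{\pm d}=h^1_0=h^1_{-d}=0,\qquad h^1_d=-1+\frac{\sigma_n}{8X},\qquad h^2_0=h^* .$$

It also gives

$$h^0_0=1+\xi_n+O(\eta),\qquad h^2_d=-3+\frac{\Lambda\zeta_n+O(\eta)}{k},\qquad h^2_{-d}=-\frac{1-\zeta_n+O(\eta)}{16\Gamma}.$$

Consequently $Y_d$, $Z_d$ and $G_d=(1/\gamma_d-1)|h^-_{-d}|$ are positive. We have $k/\Gamma=O(\eta)$ and $\sum1/\beta_d=\Gamma(1+O(\eta))$. Therefore

$$G(n)=\frac{1-\zeta_{n-5}}{16}+O(\eta),\qquad \sum\frac{Z_d}{\beta_d}=\frac{1-\zeta_n}{16}+O(\eta).$$

In particular $\sum H_d=O(1)$ and $\sum V_d=O(\eta)$. Next,

$$I_d=\beta_d\bigl(3+O(1/k)\bigr),\qquad J_d=\beta_d\Bigl(2-3\beta_d+\frac{\sigma_n}{8X}-V_d+O(1/k)\Bigr),$$

$$F_d=I_d+J_d+H_d+O(1/k).$$

These areas are positive for large $K$, because $\beta_d$ is bounded below in terms of $\eta$. Summation yields

$$\sum J_d=J^*+\sigma_n/8+O(\eta),\qquad \chi=\kappa\bigl(J^*+O(1)\bigr)>0,$$

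$$\sum\gamma_dF_d=\sum\gamma_d\beta_d(5-3\beta_d)+O(\eta).$$

Substituting in $\Phi_n$ and using the definition of $h^*$, we get (8).

Furthermore $h^-_d+I_d=(1-\beta_d)h^-_d$ and $h^-_{-d}+Y_d=G_d$. Hence

$$A_n-G(n)=A^*+\xi_n+\Lambda\zeta_{n-5}+O(\eta),\qquad A^*=1+\kappa J^*-3\sum(1-\beta_d).$$

Since

$$\Psi_n=\sum_{i=0}^4\bigl(A_{n+i}-G(n+i)\bigr)+G(n+4),$$

we obtain (9) with $\Psi^*=5A^*+1/16$.

For fixed $K$, all seven areas have positive lower bounds which are uniform on $\mathcal K$ and in $\sigma$. These areas, as well as $\Phi_n$ and $\Psi_n$, are linear in finitely many values of $h$, with uniformly bounded coefficients. The conclusions therefore persist for $C$ near $C_0$. Q.E.D.

*Proof of Theorem 1*

Choose a $C^\infty$ function $C$ with $C'<0$, close enough to $C_0$ for Lemma 5. Choose $D$ so large that $D+C>0$, that $y(s,0)>0$ throughout $\mathcal K$ for every $\sigma$, and that $L=mD+\Psi^*>0$. Define the utility by

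$$U'\bigl(f_m(D+C(p))/L\bigr)=1+\epsilon p,\qquad |p|\le30. \tag{10}$$

Extend it smoothly to $[0,\infty)$ with $U'>0>U''$. None of these choices depends on $\sigma$.

Extend the given $\sigma$ to negative indices. For $(\xi,\zeta,\theta)\in\mathcal K$ put

$$\xi^+=\xi-\Phi,\qquad \zeta^+=\zeta-\Lambda^{-1}S^5Q(S)^{-1}(\Psi-\Psi^*).$$

Let $\theta^+$ range over all families of probability vectors supported on tight moves.

By (8),

$$|\xi^+_n-\sigma_n/8|\le1/64+O(\eta)\le1/32 .$$

By (9), Lemma 4 and the bound $|\xi_n|\le5/32$,

$$|\zeta^+_n|\le5/32+O(\eta)\le1/4 .$$

Thus we have a correspondence from $\mathcal K$ into itself. Its values are convex, and they are non-empty by Lemma 2(iii). Its graph is closed in the product topology, because $v$ is continuous and $1/Q$ has summable coefficients.

The theorem of Fan (1952) and Glicksberg (1952) states that such a correspondence on a non-empty compact convex subset of a locally convex space has a fixed point. At a fixed point we have $\Phi=0$ and $\Psi=\Psi^*$, and only tight moves are used.

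By Lemma 3, $y/L$ is a feasible program on unit area. Its harvests are $c_s=f_m(D+h_s)/L$, so $U'(c_s)=q_s$ by (10). Lemmas 1 and 2 show that it is optimal, and that every optimal program from the same forest has the same harvests.

For $C$ close enough to $C_0$ we have $\sigma_n(h^0_0-1)\ge1/16$ and $h^0_0-h^1_0\ge1/2$. This proves (1) with

$$c^*=f_m(D+1)/L,\qquad \Delta=f_m/(20L).$$

If $\sigma$ is periodic, extend it periodically, and apply the fixed point theorem to the sequences in $\mathcal K$ with the same period. This completes (b).

For (c), keep $K,\epsilon,C_0,D,\Psi^*$ and $L$ fixed. Rescale the perturbed $f$ by a factor near one, absorbing this factor in $U$, so that $f_m=\delta^{-m}-1$. Define the numbers $\alpha_B$ by (2). They are close to their former values, and (5) remains exact. Hence Lemma 2 still holds.

Define $C$ on $[-25,25]$, which contains all the prices $p_s$, by (10). This function and the numbers $\beta_d,\gamma_d,\kappa$ are close to their former values. So the planned areas remain positive, $y(s,0)$ remains positive, and (8) and (9) still hold. The same fixed point argument applies. Q.E.D.

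**Remark 2**

Some authors let trees remain in the oldest class. This amounts to admitting ages $a>N$ with $f_a=f_N$. Inequality (3) holds for those ages as well, so Theorem 1 is unchanged.

## 6. Interpretation of results

The oscillation is sustained by the difference between timber and land. An old stand supplies much timber and releases little land. A young stand does the opposite.

In phase 0 there is a glut at the central date, and the manager spreads it over other dates. A small area is left standing for a whole extra rotation.

In phase 1 these very old trees supply the central date. The trees then due can be postponed to the late dates. Too little land is therefore replanted at the central date.

In phase 2 this causes a shortage, which is met by cutting many stands prematurely. They release a large area, all replanted at once. One rotation later the glut returns.

Every one of these decisions maximizes current utility plus capital gain at the prices $\pi_t$ of Lemma 1. The discounted prices $\delta^t\pi_t$ are summable, so they form an equilibrium price regime in Flåm's sense. Such prices can therefore decentralize a chaotic harvest under perfect foresight, with no outside shocks.

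## 7. Conclusions

A unique Faustmann age, smooth strictly concave utility and S-shaped log-concave growth do not force an optimal forest to become periodic.

Mitra and Wan (1985) found optimal cycles under discounting, and in 1986 they proved convergence to the stationary forest without discounting. Salo and Tahvonen (2002, 2003) analysed the continuum of Faustmann cycles. Cominetti and Piazza (2009) proved convergence results for forests whose trees can be cut only once they are mature. To our knowledge, no optimal program failing to approach a cycle was known in the present model with a unique Faustmann age.

Optimal chaos is familiar in more flexible growth models. Boldrin and Montrucchio (1986) obtain it by choosing a return function of two consecutive states. Nishimura and Yano (1995) and Mitra and Sorger (1999) obtain it with arbitrarily mild discounting. In $(P)$, only a growth curve and a utility of one variable are available. Our device of prescribing a symbol sequence and then solving for a nearby trajectory is in the spirit of Aubry and Abramovici (1990).

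The result has limits. The data $f$ and $U$ depend on $\delta$, and the discount factor $\delta^m$ over a full rotation is small. We have not shown that the non-convergent initial forests contain an open set. The growth curve is convex around the Faustmann age, and the Faustmann criterion has several local maxima. Whether convergence holds for growth curves that are concave over the productive ages, as in the original paper of Mitra and Wan, is not decided here.

## References

Aubry, S., and Abramovici, G. (1990). Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, **43**, 199–219.

Boldrin, M., and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, **40**, 26–39.

Cominetti, R., and Piazza, A. (2009). Asymptotic convergence of optimal policies for resource management with application to harvesting of multiple species forest. *Mathematics of Operations Research*, **34**, 576–593.

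Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, **38**, 121–126.

Flåm, S. D. (1983). Optimality in infinite horizon discrete time models of resource management. *Modeling, Identification and Control*, **4**, 217–222.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, **3**, 170–174.

Khan, M. A., and Piazza, A. (2009). *Classical turnpike theory and the economics of forestry*. Discussion Paper 397, School of Economics, University of Queensland.

Mitra, T., and Sorger, G. (1999). On the existence of chaotic policy functions in dynamic optimization. *Japanese Economic Review*, **50**, 470–484.

Mitra, T., and Wan, H. Y. (1985). Some theoretical results on the economics of forestry. *Review of Economic Studies*, **52**, 263–282.

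Mitra, T., and Wan, H. Y. (1986). On the Faustmann solution to the forest management problem. *Journal of Economic Theory*, **40**, 229–249.

Nishimura, K., and Yano, M. (1995). Nonlinear dynamics and chaos in optimal growth: an example. *Econometrica*, **63**, 981–1001.

Salo, S., and Tahvonen, O. (2002). On equilibrium cycles and normal forests in optimal harvesting of tree vintages. *Journal of Environmental Economics and Management*, **44**, 1–22.

Salo, S., and Tahvonen, O. (2003). On the economics of forest vintages. *Journal of Economic Dynamics and Control*, **27**, 1411–1435.

Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science*, **19**, 783–789.
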